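\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{corollary}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\newtheorem{remark}[prop]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Close critical points of stationary Gaussian random fields\\ above a high threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study critical points above a high threshold $u$ of a stationary Gaussian field on $\R^N$ with $C^5$ paths, under two non-degeneracy conditions that hold for every non-constant isotropic field with $N\ge2$. For isotropic fields, Marriott, Qi and Shen found that two such points at distance $r$ are a local maximum and a saddle of index $N-1$ if first $r\to0$ and then $u\to\infty$. We determine the law of the two types up to an error $O(1/u)$, uniformly for small $r$, in the directions that nearly maximize the fourth spectral moment (all directions, in the isotropic case). It is an explicit function of $ur$, and the maximum--saddle rule holds in the limit if and only if $ur\to0$. We also show that a typical close pair belongs to a cluster of two maxima and one saddle. The three points are asymptotically collinear, and their rescaled spacings converge to the eigenvalue spacings of a $3\times3$ GOE matrix. In particular, asymptotically one third of the pairs within a fixed small distance consist of two local maxima.
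\end{abstract}

\section{Introduction}

Let $X=\{X(t),t\in\R^N\}$ be a smooth stationary Gaussian random field. The index, or type, of a critical point of $X$ is the number of negative eigenvalues of the Hessian there. Above a high threshold $u$, nearly all critical points are isolated local maxima. This paper is about the exceptions, and asks:

\medskip
\emph{If two critical points above $u$ lie at a small distance $r$, how do their types depend on $u$ and $r$ together, and to what configuration does a typical such pair belong?}
\medskip

The question matters for the topology of the excursion set $\{X>u\}$, which Morse theory ties to the critical points above $u$. When correlations decay, the high maxima are asymptotically Poisson; see Beliaev and Hegde \cite{BH}. Cheng, He and Shi \cite{CHS} proved that the excursion component of a high maximum contains no other maximum, outside an event of probability $O(e^{-cu^2})$. Close pairs are the short-range deviation from this picture.

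Without a threshold, the short-range correlations between types were studied for isotropic fields by Beliaev, Cammarota and Wigman \cite{BCW}, Aza\"is and Delmas \cite{AD}, and Ladgham and Lachi\`eze-Rey \cite{LL}. Adjacent indices dominate as $r\to0$. Our starting point is the work of Marriott, Qi and Shen \cite{MQS}, who included a threshold. For isotropic fields satisfying a perturbation condition on certain eigenvectors, they showed that the two signs of the Hessian determinant become equally likely as $r\to0$ with $u$ fixed (their Theorem 4.3). Under a further sign condition, they showed that the relative weight $\Psi_u$ of the indices below $N-1$ tends to $0$ as $u\to\infty$ (Theorem 5.2). Hence, if $r\to0$ first and $u\to\infty$ afterwards, the indices $N$ and $N-1$ each have weight $1/2$ (Corollary 5.6). They concluded that a close pair consists of a maximum and a saddle.

We replace this iterated limit by a uniform one, and show that the order of the limits matters. Our assumptions (Definition \ref{def:adm}) are stationarity, $C^5$ paths and two non-degeneracy conditions. They cover the fields of \cite{MQS} and the random plane wave, and involve no perturbation or sign condition. The results are as follows.
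\begin{itemize}
\item Uniformly for small $r$, the law of the two types is within $O(1/u)$ of an explicit function of $ur$. This holds in the directions that nearly maximize the fourth spectral moment, which are all directions if $X$ is isotropic. The maximum--saddle rule is asymptotically valid exactly when $ur\to0$, and both points are maxima when $ur\to\infty$ (Theorem \ref{thm:1}).
\item In the same range, $\Psi_u\le Ce^{-cu^2}$. If $X$ is isotropic and $(X,\nabla^2X)$ is non-degenerate, we find the exact exponential rate of each lower index as $u\to\infty$ and $r\to0$ (Theorem \ref{thm:rate}).
\item A typical non-maximal critical point above $u$ is a saddle lying between two maxima at distances of order $1/u$. The rescaled distances converge to the eigenvalue spacings of a $3\times3$ matrix from the Gaussian orthogonal ensemble (GOE), whatever the dimension and the covariance (Theorem \ref{thm:2}).
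\item These triples account for asymptotically all pairs within a fixed small distance, so only two thirds of such pairs are maximum--saddle pairs. They also account for asymptotically all bounded excursion components with more than one critical point (Corollary \ref{cor}).
\end{itemize}

The triples come from a quartic local model, an idea due to Lindgren \cite{L70,L72}. He showed that a Gaussian process or field near a very low local maximum, equivalently a very high local minimum, is close to a random polynomial of degree four. For $N=1$ this is the local limit behind Theorem \ref{thm:2}. For $N\ge2$ it concerns index $0$, whereas close pairs are governed by index $N-1$, where the field degenerates in one random direction only. The exponential rate $1/(2\sigma_*^2)$ that appears below is familiar from the error bound for the Euler characteristic heuristic of Taylor, Takemura and Adler \cite{TTA}.

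Section \ref{sec:set} fixes the setting, and Section \ref{sec:cov} describes the conditional covariances. Section \ref{sec:pairs} treats the types of a pair. Section \ref{sec:saddle} treats the neighborhood of a high saddle and then combines the two analyses.

\section{Basic Settings and Notations}\label{sec:set}

Let $X$ be centered and stationary with unit variance, let $\omega$ be a random vector distributed according to its spectral measure, and put $H=\nabla^2X(0)$. For $v\in\mathbb S^{N-1}$ let
\[
\lambda_k(v)=\E\langle\omega,v\rangle^k,\qquad \kappa=\max_v\lambda_4(v),\qquad V=\{v:\lambda_4(v)=\kappa\}.
\]

\begin{defn}\label{def:adm}
The field $X$ on $\R^N$, $N\ge1$, is \textbf{admissible} if
\begin{enumerate}
\item[(1)] its paths are almost surely $C^5$, and $\nabla X(0)$ has covariance $I_N$;
\item[(2)] the vector $(H_{ij})_{i\le j}$ is non-degenerate;
\item[(3)] $\lambda_6(v)>\kappa^2$ for every $v\in V$.
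\end{enumerate}
\end{defn}

Given (2), the normalization in (1) is achieved by a linear change of variables. Condition (2) says that $\omega$ is not confined to a quadratic cone. By the Cauchy--Schwarz inequality, (3) fails only if $\langle\omega,v\rangle$ is confined to a set $\{0,\pm c\}$. Both conditions therefore hold for every non-constant isotropic field with $N\ge2$, and then $V=\mathbb S^{N-1}$. The qualified fields of \cite{MQS} have a finite twelfth spectral moment, hence $C^5$ paths, so they are admissible after rescaling. Note that (3) forces $\kappa>1$.

From now on $X$ is admissible. Given $v$, we use an orthonormal basis with $e_1=v$, and the subscript $\perp$ refers to the coordinates $2,\dots,N$. Estimates are uniform in the basis, because the orthogonal group is compact. For $N=1$, transverse blocks are empty and have determinant $1$, and $dv$ is counting measure on $\mathbb S^0$. The positive constants $c,C$ depend only on the law of $X$. We write $\phi_\xi$ for the density of a Gaussian vector $\xi$, $Z$ for a standard normal variable, and $\bar\Phi$ for its tail. Conditioning on Gaussian vectors is by regression.

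For a symmetric matrix $K$, let $F_j(K)=|\det K|$ if $K$ has index $j$, and $F_j(K)=0$ otherwise. We use the Kac--Rice formula with weights \cite[Chapter 6]{AW}. Almost surely all critical points are non-degenerate, and for measurable $\Theta\ge0$,
\begin{equation}\label{eq:KR}
\E\sum_{t\in[0,1]^N:\,\nabla X(t)=0}\Theta(X(t+\cdot))=(2\pi)^{-N/2}\,\E\big[\Theta(X)|\det H|\ \big|\ \nabla X(0)=0\big].
\end{equation}
The formula is usually stated for bounded continuous weights. It extends to measurable ones because both sides are finite measures in $\Theta$.

For small $t\ne0$ define
\[
\langle\xi\rangle_{u,t}=\phi_{\nabla X(0),\nabla X(t)}(0,0)\,\E\big[\xi\,\one\{X(0)>u,\,X(t)>u\}\ \big|\ \nabla X(0)=\nabla X(t)=0\big].
\]
By the two-point Kac--Rice formula, the intensity of ordered pairs of critical points above $u$ with indices $(i,j)$ and displacement $t$ is
\[
\rho_u^{ij}(t)=\big\langle F_i(\nabla^2X(0))F_j(\nabla^2X(t))\big\rangle_{u,t}.
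\]
The density $f_{u,j}(t)$ of \cite{MQS} carries one determinant only. Up to a factor depending on $u$, it equals $\langle F_j(\nabla^2X(t))\rangle_{u,t}$. We treat both, and set
\[
\rho_u=\sum_{i,j}\rho_u^{ij},\qquad P_{u,t}(i,j)=\frac{\rho^{ij}_u(t)}{\rho_u(t)},\qquad Q_{u,t}(j)=\frac{f_{u,j}(t)}{\sum_kf_{u,k}(t)},\qquad \Psi_u(t)=\frac{\sum_{j\le N-2}f_{u,j}(t)}{f_{u,N-1}(t)+f_{u,N}(t)}.
\]

\section{Covariance Structure}\label{sec:cov}

The even and odd parts of $X$ about the origin are independent, since the covariance function is even. In particular, derivatives at $0$ of even order are independent of those of odd order.

\subsection{The Covariance at a Degenerate Critical Point}

Let $\sigma^2(v)=\Var(X(0)\mid Hv)$ and $\sigma_*^2=1-1/\kappa$. When $\sigma(v)>0$, define
\begin{gather*}
\mu_v(t)=\E[X(t)\mid X(0)=1,\ Hv=0],\qquad m(v)=\nabla_\perp^2\mu_v(0),\qquad b(v)=-\partial_1^4\mu_v(0),\\
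\tau^2(v)=\Var(X_{111}(0)\mid\nabla X(0)),\qquad \ell(v)=3\tau(v)/b(v).
\end{gather*}
The function $\mu_v$ is even, with $\mu_v(0)=1$ and $\nabla^2\mu_v(0)v=0$. The density of $(X(0),Hv)$ at $(y,\gamma v)$ has the form
\begin{equation}\label{eq:dens}
\phi_v(y,\gamma)=\phi_v(0,0)\exp\Big(-\frac{y^2}{2\sigma^2(v)}-a_1(v)y\gamma-a_2(v)\gamma^2\Big),\qquad a_2(v)>0 .
\end{equation}

\begin{lemma}\label{lem:one}
For every $v$,
\[
\sigma^2(v)\le\Var\big(X(0)+X_{11}(0)/\lambda_4(v)\big)=1-1/\lambda_4(v).
\]
For $v\in V$ we have $\sigma(v)=\sigma_*$, the matrix $m(v)$ is negative definite, and
\[
\tau^2=\lambda_6(v)-\kappa^2,\qquad b=\frac{\tau^2}{\kappa-1},\qquad \ell=\frac{3(\kappa-1)}{\tau},\qquad a_1=\frac1{\kappa-1}.
\]
\end{lemma}

\begin{proof}
All variables are evaluated at $0$. The first claim follows from $\Cov(X,X_{11})=-1$ and $\Var X_{11}=\lambda_4(v)$. Let $v\in V$, and let $e\perp v$ be a unit vector. Then
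\[
\lambda_4(v\cos\theta+e\sin\theta)=\kappa+4\theta\,\E\,\omega_1^3\langle\omega,e\rangle+\theta^2\big(6\,\E\,\omega_1^2\langle\omega,e\rangle^2-2\kappa\big)+O(\theta^3).
\]
Maximality gives $\E\,\omega_1^3\langle\omega,e\rangle=0$ and $\E\,\omega_1^2\langle\omega,e\rangle^2\le\kappa/3$.

The first relation shows that $(X_{1j})_{j\ge2}$ is independent of $(X,X_{11})$. So $T=X+X_{11}/\kappa$ is the residual of $X$ given $Hv$. Hence $\sigma(v)=\sigma_*$ and $\mu_v(t)=\Cov(X(t),T)/\sigma_*^2$. The second relation gives $\Cov(\partial_e^2X,T)\le-2/3$, so $m(v)$ is negative definite.

Next, $\Cov(X_{111},\nabla X)=-\kappa v$ gives the value of $\tau^2$, and $\Cov(X_{1111},T)=-\tau^2/\kappa$ gives those of $b$ and $\ell$. Inverting the covariance matrix of $(X,X_{11})$ gives $a_1$.
\end{proof}

Let $U=\{v:\lambda_4(v)\ge\kappa-\varepsilon_0\}$, where $0<\varepsilon_0<\kappa-1$ is small. By continuity, $\sigma$, $\tau$, $b$, $a_1$ and the eigenvalues of $-m$ lie between two positive constants on $U$. If $X$ is isotropic, $U$ is the whole sphere.

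\subsection{The Covariance along a Segment}\label{sec:seg}

By stationarity we may place the two points at $\pm hv$, where $h=r/2$. As is customary near the diagonal, we pass to divided differences. Write
\[
Sg=\tfrac12\big(g(hv)+g(-hv)\big),\qquad \Delta g=\tfrac1{2h}\big(g(hv)-g(-hv)\big),
\]
and define the following variables. The arrows give their values at $h=0$, with all derivatives taken at the origin.
\begin{align*}
Y&=SX\to X, & G'&=S\nabla X\to\nabla X,\\
G&=\Delta\nabla X\to Hv, & A&=\Delta\partial_1\nabla X\to\partial_1^2\nabla X,\\
M&=S\nabla^2_\perp X\to\nabla_\perp^2X, & M'&=\Delta\nabla_\perp^2X\to\partial_1\nabla_\perp^2X,\\
B&=h^{-2}(S\partial_1\nabla X-G)\to\tfrac13\partial_1^3\nabla X, & D&=h^{-2}(\Delta X-G'_1)\to-\tfrac13X_{111}.
\end{align*}
The left column depends only on the even part of $X$, and the right column only on the odd part.

Since $\nabla X(\pm hv)=G'\pm hG$, both points are critical exactly when $G=G'=0$, and the joint density of the two gradients at zero is $r^{-N}\phi_G(0)\phi_{G'}(0)$. Let $\PP_h$ be the law given $G=G'=0$. Under $\PP_h$ we have the exact identities
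\begin{equation}\label{eq:H}
X(\pm hv)=Y\pm h^3D,\qquad H_\pm:=\nabla^2X(\pm hv)=\begin{pmatrix}h(\pm A_1+hB_1)&h(\pm A_\perp+hB_\perp)^T\\ h(\pm A_\perp+hB_\perp)&M\pm hM'\end{pmatrix}.
\end{equation}

\begin{lemma}\label{lem:two}
If $\varepsilon_0$ and then $\delta_0$ are small enough, the following hold uniformly for $0\le h\le\delta_0$.
\begin{enumerate}
\item[(i)] For all $v$, the vector $(G,G')$ is uniformly non-degenerate. Its covariance, and the $\PP_h$-covariances of the other variables, are within $O(h)$ of their values at $h=0$. In particular, $\sigma_h^2:=\Var_hY=\sigma^2(v)+O(h)$.
\item[(ii)] For $v\in U$, under $\PP_h$ we have $B=Y\beta+B^\circ$ and $M=Ym_h+M^\circ$, where $Y$, $(B^\circ,M^\circ)$ and $(A,M',D)$ are independent and centered. The deterministic vector $\beta$ is bounded, and
\[
\beta_1=-b(v)/3+O(h),\qquad m_h=m(v)+O(h),\qquad \tau_h^2:=\Var_hA_1=\tau^2(v)+O(h).
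\]
\item[(iii)] For $v\in U$, $\sigma_h^{-2}=\sigma^{-2}(v)+\chi(v)h^2+O(h^3)$. Here $\chi$ is continuous and positive on $U$, and $\chi=3/\ell^2$ on $V$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app}. The set $U$ is now fixed, while $\delta_0$ may still be decreased.

\section{Asymptotic Behavior of a Pair, Uniformly in $r$}\label{sec:pairs}

\subsection{Main Result 1}

For $s\ge0$ define
\[
\Lambda_1(s)=\frac{\E(s-Z)_+}{\E|s-Z|}=\frac12+\frac{s}{2\,\E|s-Z|},\qquad \Lambda_2(s)=\frac{\E(s^2-Z^2)_+}{\E|s^2-Z^2|}.
\]

\begin{theorem}\label{thm:1}
Let $X$ be admissible. There are constants $\delta,u_0,c,C>0$ such that the following holds for all $v\in U$, $0<r\le\delta$ and $u\ge u_0$. Put $t=rv$ and
\[
s=\frac{ur}{2\ell(v)}.
\]
\begin{enumerate}
\item[(i)] $|P_{u,t}(N,N)-\Lambda_2(s)|\le C/u$. Each of $P_{u,t}(N,N-1)$ and $P_{u,t}(N-1,N)$ is within $C/u$ of $(1-\Lambda_2(s))/2$. All other pairs of types have total probability at most $Ce^{-cu^2}$.
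\item[(ii)] $|Q_{u,t}(N)-\Lambda_1(s)|\le C/u$ and $\Psi_u(t)\le Ce^{-cu^2}$.
\end{enumerate}
\end{theorem}

We have $\Lambda_1(0)=1/2$ and $\Lambda_2(0)=0$. Both functions are continuous, exceed these values for $s>0$, and tend to $1$ at infinity. So as $u\to\infty$, with $r\le\delta$ varying arbitrarily, \emph{the pair is a maximum and a saddle with probability tending to one if and only if $ur\to0$}. The same condition is necessary and sufficient for $Q_{u,t}(N)\to1/2$. Corollary 5.6 of \cite{MQS} is the endpoint $s=0$, and taking its two limits in the opposite order gives $1$ instead of $1/2$.

For example, $\ell=\sqrt6$ for the covariance $e^{-|t|^2/2}$, and $\ell=3$ for the planar random wave with covariance $J_0(\sqrt2|t|)$.

In the isotropic case the exponential rates can be identified.

\begin{theorem}\label{thm:rate}
Let $X$ be admissible and isotropic, and suppose that $(X(0),H)$ is non-degenerate. Put $\sigma_k^2=1-3k/((k+2)\kappa)$. For $2\le k\le N$, as $u\to\infty$ and $|t|\to0$ at any relative speed,
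\[
u^{-2}\log Q_{u,t}(N-k)\longrightarrow-\tfrac12\big(\sigma_k^{-2}-\sigma_1^{-2}\big).
\]
The same holds with $\sum_iP_{u,t}(i,N-k)$ in place of $Q_{u,t}(N-k)$. In particular, for $N\ge2$, $u^{-2}\log\Psi_u(t)\to-\frac12(\sigma_2^{-2}-\sigma_1^{-2})$.
\end{theorem}

For the covariance $e^{-|t|^2/2}$ the limit is $-(k-1)/4$.

\subsection{Preparatory Results for the Proof of Theorem \ref{thm:1}}

In this subsection $v\in U$, $0<h\le\delta_0$ and $u\ge1$. By \eqref{eq:H}, both heights exceed $u$ exactly on the event
\[
\Omega_u=\{Y>u+h^3|D|\}.
\]
Let $\PP^*=\PP_h(\,\cdot\mid\Omega_u)$, and put
\[
R=1+|Y-u|+|A|+\|M'\|+|B^\circ|+\|M^\circ\|.
\]

\begin{lemma}\label{lem:tilt}
\begin{enumerate}
\item[(i)] $\PP^*(R>x)\le Ce^{-cx^2}$ for all $x\ge0$, and $\E^*A_1=0$.
\item[(ii)] If $|g(x)|\le1+x^2$, then $|\E^*g(A_1)-\E_hg(A_1)|\le Cuh^3$.
\item[(iii)] $c\,\bar\Phi((u+h^3)/\sigma_h)\le\PP_h(\Omega_u)\le\bar\Phi(u/\sigma_h)$.
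\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi=\bar\Phi((u+h^3|D|)/\sigma_h)/\bar\Phi(u/\sigma_h)$. Then $\PP_h(\Omega_u)=\bar\Phi(u/\sigma_h)\,\E_h\psi$. This gives (iii), since $\psi\le1$ and $\PP_h(|D|\le1)\ge c$.

Under $\PP^*$, the law of $(A,M',D)$ has density $\psi/\E_h\psi$ with respect to its law under $\PP_h$. This density is a non-increasing function of $|D|$. Hence the law remains symmetric, and $|D|$ becomes stochastically smaller. Each entry of $(A,M')$ is a bounded multiple of $D/(\Var_hD)^{1/2}$ plus a Gaussian variable of bounded variance that is independent of $(D,Y)$. (If $D$ vanishes, the first term is absent.) So these entries have uniform Gaussian tails under $\PP^*$.

The law of $(B^\circ,M^\circ)$ is unchanged by the conditioning. Since $\bar\Phi(z+x)\le e^{-x^2/2}\bar\Phi(z)$ for $x,z\ge0$, the overshoot $Y-u-h^3|D|$ has tail at most $e^{-x^2/(2\sigma_h^2)}$. This proves (i).

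Finally, $1-Cuh^3|D|\le\psi\le1$. If $uh^3$ is below a small constant, it follows that $|\psi/\E_h\psi-1|\le Cuh^3(1+|D|)$, which gives (ii). Otherwise (ii) follows from (i).
\end{proof}

We now normalize the Hessians in a way that suits all values of $uh$ at once. Let
\[
w=1+uh,\qquad J=\diag\big((hw)^{-1/2},\,u^{-1/2}I_{N-1}\big),\qquad K_\pm=JH_\pm J,
\]
so that
\begin{equation}\label{eq:scale}
F_j(H_\pm)=hwu^{N-1}F_j(K_\pm).
\end{equation}
Put $g_N(x)=x_+$, $g_{N-1}(x)=(-x)_+$, and $g_j=0$ for $j\le N-2$. Define
\[
W_{ij}(s)=\E\,g_i(s+Z)g_j(s-Z),\qquad W_j(s)=\E\,g_j(s-Z).
\]

\begin{lemma}\label{lem:main}
Let $s=uh/\ell(v)$. There is a number $s_h=s(1+O(h))$ such that, uniformly,
\begin{align}
\E^*F_i(K_-)F_j(K_+)&=w^{-2}\tau_h^2(\det m_h)^2\,W_{ij}(s_h)+O(1/u),\label{eq:two}\\
\E^*F_j(K_+)&=w^{-1}\tau_h|\det m_h|\,W_j(s_h)+O(1/u).\label{eq:onedet}
\end{align}
Moreover, $\|K_\pm\|\le CR$.
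\end{lemma}

\begin{proof}
Substitute $B=u\beta+(Y-u)\beta+B^\circ$ and $M=um_h+(Y-u)m_h+M^\circ$ in \eqref{eq:H}. Since $h/w\le1/u$, we obtain $\|K_\pm-\bar K_\pm\|\le CR/u$, where
\[
\bar K_\pm=\begin{pmatrix}(\pm A_1+uh\beta_1)/w&(uh/w)^{1/2}h\beta_\perp^T\\ (uh/w)^{1/2}h\beta_\perp&m_h\end{pmatrix}.
\]
Both matrices have norm at most $CR$. The block $m_h$ is negative definite, and its Schur complement in $\bar K_\pm$ is $(\pm A_1-\alpha)/w$, where
\[
\alpha=uh\big(-\beta_1+h^2\beta_\perp^Tm_h^{-1}\beta_\perp\big)=uh\big(b(v)/3+O(h)\big)>0.
\]
Therefore $F_j(\bar K_\pm)=w^{-1}|\det m_h|\,g_j(\alpha\mp A_1)$. Set $s_h=\alpha/\tau_h$.

For symmetric matrices $K,K'$ we have
\[
|F_j(K)-F_j(K')|\le C\|K-K'\|\,(\|K\|+\|K'\|)^{N-1}.
\]
Indeed, if both values are non-zero, the determinants have the same sign. If exactly one is non-zero, the segment from $K$ to $K'$ contains a singular matrix. In both cases the bound follows from the corresponding bound for $\det$. By Lemma \ref{lem:tilt}(i), replacing $K_\pm$ by $\bar K_\pm$ in the two expectations thus costs $O(1/u)$.

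It remains to replace the law of $A_1$ under $\PP^*$ by its law under $\PP_h$, which is that of $\tau_hZ$. For \eqref{eq:two}, use
\[
\big|g_i(\alpha+x)g_j(\alpha-x)-\alpha^2\one\{i=j=N\}\big|\le x^2.
\]
By Lemma \ref{lem:tilt}(ii), the cost is $O(uh^3/w^2)=O(1/u)$. For \eqref{eq:onedet}, write $g_N(\alpha-x)=\alpha-x+(x-\alpha)_+$ and $g_{N-1}(\alpha-x)=(x-\alpha)_+$. The linear term has mean zero under both laws. Also
\[
(x-\alpha)_+\le\min\big(|x|,\,x^2/(4\alpha)\big)\le C(1+x^2)/w,
\]
so the cost is again $O(uh^3/w^2)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}

\begin{proof}
By \eqref{eq:scale}, $P_{u,t}$ and $Q_{u,t}$ are obtained by normalizing the left sides of \eqref{eq:two} and \eqref{eq:onedet}. We have
\[
\sum_{i,j}W_{ij}(s)=\E|s^2-Z^2|\ge c(1+s)^2,\qquad \sum_jW_j(s)=\E|s-Z|\ge c(1+s),
\]
and $w$ is comparable to $1+s_h$. So for large $u$ both normalizing sums lie between two positive constants. Moreover, $W_{NN}(s)=\E(s^2-Z^2)_+$, $W_{N,N-1}=W_{N-1,N}$ and $W_{N-1,N-1}=0$. This gives all the $O(1/u)$ estimates with $s_h$ in place of $s$.

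The functions $1-\Lambda_1$ and $1-\Lambda_2$ and their derivatives have Gaussian decay, so $|\Lambda_n'(x)|\le C(1+x)^{-2}$. Since $s_h\ge s/2$ and $|s_h-s|\le Chs\le Cs^2/u$, we may replace $s_h$ by $s$.

For the exponential bounds, suppose that $R\le\varepsilon u$ with $\varepsilon$ small. Then $M\pm hM'\le-cuI$, so both $H_+$ and $H_-$ have index at least $N-1$. By \eqref{eq:H}, the Schur complements of the transverse blocks are
\[
h(\pm A_1+hB_1)+h^2(\pm A_\perp+hB_\perp)^T(-M\mp hM')^{-1}(\pm A_\perp+hB_\perp).
\]
The terms $\pm A_1$ cancel in their sum, which is therefore at most
\[
h^2u\big(2\beta_1+C\varepsilon+C(\varepsilon+h)^2\big).
\]
This is negative when $\varepsilon$ and $\delta$ are small. Hence one of the two Schur complements is negative, and that point has index $N$. So every other pair of types, and every index below $N-1$, requires $R>\varepsilon u$. Their contribution is at most $C\,\E^*[R^{2N}\one\{R>\varepsilon u\}]\le Ce^{-cu^2}$.
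\end{proof}

\begin{remark}
Theorem 5.2 of \cite{MQS} covers any radius $\tilde\delta$ up to which their smoothness and sign conditions hold. Under their hypotheses, the bound $\Psi_u\le Ce^{-cu^2}$ extends to that radius.

Indeed, for $\delta\le r\le\tilde\delta$ the covariances of Section \ref{sec:seg} are continuous in $r$, the vector $(Y,G,G')$ is non-degenerate, and their sign condition gives $m_h\le-cI$. Lemma \ref{lem:tilt}(i) holds with the same proof, and an index below $N-1$ still requires $R>\varepsilon u$. It remains to see that $\E^*|\det H_+|\ge c$. Given the two heights, $H_+$ is a uniformly non-degenerate Gaussian matrix. Its determinant is a polynomial in standard normal variables whose top-degree part does not depend on the mean. The bound follows from the equivalence of norms on polynomials of degree at most $N$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:rate}}

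\begin{proof}
Here $\sigma(v)=\sigma_1$, so Lemma \ref{lem:tilt}(iii) gives $u^{-2}\log\PP_h(\Omega_u)\to-1/(2\sigma_1^2)$. The normalizing sums of the previous proof lie between positive constants. It therefore suffices to prove
\begin{equation}\label{eq:goal}
u^{-2}\log\E_h\big[F_{N-k}(K_+)\,|\det K_-|^n\,\one_{\Omega_u}\big]\longrightarrow-\frac1{2\sigma_k^2},\qquad n=0,1.
\end{equation}

Let $c_k=3/((k+2)\kappa)$. For a subspace $L\subset v^\perp$ of dimension $k-1$, put
\[
T_L=X(0)+c_k\tr\big(H|_{L\oplus\R v}\big).
\]
Isotropy gives $\Cov(H_{ii},H_{jj})=\kappa/3$ for $i\ne j$, and off-diagonal entries are uncorrelated with $X(0)$ and with the diagonal. In a basis adapted to $L$, this yields
\begin{equation}\label{eq:T}
\Var T_L=\Cov(T_L,X(0))=\sigma_k^2,\qquad \Cov(T_L,H)=\diag\Big(0_k,\,-\frac2{k+2}I_{N-k}\Big).
\end{equation}

\emph{Upper bound.} If $H_+$ has index $N-k$, then $M+hM'$ is positive semi-definite on some such $L$. On $\Omega_u$ we then have
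\[
\sup_L\big\{Y+c_k\tr\big((M+hM')|_L\big)\big\}>u.
\]
Under $\PP_h$ the variable in braces is unchanged by adding $c_kG_1$. Conditioning reduces variance, so its variance is at most $\Var T_L+O(h)$. The supremum has bounded mean. By the Borell--TIS inequality \cite[Chapter 2]{AT}, the event has probability at most $\exp(-u^2/(2\sigma_k^2)+o(u^2))$. All moments of $K_\pm$ under $\PP_h$ are bounded, so H\"older's inequality, with exponent close to $1$ on the indicator, gives the upper bound in \eqref{eq:goal}.

\emph{Lower bound.} Under $\PP_0$ the vector $(Y,M,A_1)$ is non-degenerate. Let $\Sigma$ be its covariance and $I(z)=\frac12z^T\Sigma^{-1}z$. By \eqref{eq:T}, $T_L$ is independent of $Hv$, and under $\PP_0$ it is a linear function of $(Y,M)$. Hence the point
\[
z_*=\sigma_k^{-2}\Cov\big((Y,M,A_1),T_L\big)=(1,m_*,0),\qquad m_*=\diag\Big(0_{k-1},\,-\frac{2}{(k+2)\sigma_k^2}I_{N-k}\Big),
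\]
satisfies $I(z_*)=1/(2\sigma_k^2)$.

Fix a small $\varepsilon>0$ and let $z_\varepsilon=(1+\varepsilon,\,m_*+\varepsilon I,\,\varepsilon)$. Consider the event that each of the three components of $(Y,M,A_1)/u$ is within $\varepsilon/2$ of the corresponding component of $z_\varepsilon$. By Lemma \ref{lem:two}(i), it has $\PP_h$-probability at least $\exp(-u^2I(z_\varepsilon)-o(u^2))$. Given this event, $A_\perp$, $B$, $M'$ and $D$ are bounded by $Cu$ with probability at least $1/2$.

If in addition $h$ is small in terms of $\varepsilon$, then $\Omega_u$ holds. The blocks $(M\pm hM')/u$ have index $N-k$ and eigenvalues of modulus at least $\varepsilon/4$. Their Schur complements in $H_\pm$ equal $h(\pm A_1+O_\varepsilon(hu))$, with $A_1\ge\varepsilon u/2$. So $H_+$ has index $N-k$. Since $w\le2u$, the quantities $|\det K_\pm|$ are bounded below by a positive constant depending on $\varepsilon$. Letting $\varepsilon\to0$ proves \eqref{eq:goal}.
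\end{proof}

\section{Asymptotic Behavior near a High Saddle}\label{sec:saddle}

Theorem \ref{thm:1} shows that pairs of maxima appear at distance of order $1/u$, and a saddle is to be expected between them. We now describe the whole configuration.

\subsection{Main Result 2}

Let $\mathcal S_u$ be the set of critical points above $u$ that are not local maxima, and let $n_u$ be its mean number of points per unit volume. The Palm law $\PP^u$, the law of the field seen from a typical point of $\mathcal S_u$, is defined by
\[
n_u\,\E^u\Theta(X)=\E\sum_{t\in\mathcal S_u\cap[0,1]^N}\Theta(X(t+\cdot)).
\]
Under $\PP^u$, let $v$ be a unit eigenvector for the largest eigenvalue of $H$, with its sign chosen by a fair coin. Let $\mathcal C$ be the component of $\{X>u\}$ that contains $0$. Put
\[
\mathcal J_u=\int_U\phi_v(0,0)\,(\det m(v))^2\,e^{-u^2/(2\sigma^2(v))}\,dv .
\]

\begin{theorem}\label{thm:2}
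Let $X$ be admissible, and fix $\delta>0$ small enough. As $u\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] $n_u\sim\frac12(2\pi)^{-N/2}\sigma_*^2(\kappa-1)^2\,u^{2N-5}\mathcal J_u$.
\item[(ii)] With $\PP^u$-probability tending to one, the origin has index $N-1$, $\mathcal C\subset\{|t|<\delta\}$, and the ball $\{|t|\le\delta\}$ contains exactly two other critical points $t_+,t_-$. Both are local maxima, both lie in $\mathcal C$, and $\pm\langle t_\pm,v\rangle>0$.
\item[(iii)] In $\PP^u$-probability, $\dist(v,V)\to0$ and $u^2|t_\pm-\langle t_\pm,v\rangle v|\to0$. Jointly in law,
\begin{gather*}
\frac u{\ell(v)}\big(|t_+|,|t_-|\big)\longrightarrow(p,q),\\
\frac{72\,u^3}{b(v)\ell(v)^4}\big(X(t_+)-X(0),\,X(t_-)-X(0)\big)\longrightarrow\big(p^3(p+2q),\,q^3(q+2p)\big),
\end{gather*}
where $(p,q)$ has density
\begin{equation}\label{eq:goe}
\frac9{4\sqrt{2\pi}}\;pq(p+q)\,e^{-(p^2+pq+q^2)/2},\qquad p,q>0.
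\end{equation}
\end{enumerate}
\end{theorem}

The eigenvalues of a suitably scaled $3\times3$ GOE matrix have density proportional to $\prod_{i<j}|x_i-x_j|\exp(-\frac34\sum x_i^2)$. If their mean is $\bar x$ and their spacings are $p,q$, then $\sum x_i^2=3\bar x^2+\frac23(p^2+pq+q^2)$. So \eqref{eq:goe} is exactly the law of the two GOE spacings.

For isotropic $X$, part (i) gives a constant times $u^{2N-5}e^{-u^2/(2\sigma_*^2)}$. In that case exact formulas for the one-point intensities are known \cite{CS,AD}.

\subsection{Preparatory Results for the Proof of Theorem \ref{thm:2}}

For $v\in U$ define
\[
\nu_v(t)=\E[X(t)\mid X(0)=0,\ Hv=v],\qquad X_v^\circ=X-\E[X\mid X(0),\nabla X(0),Hv].
\]
The function $\nu_v$ is even, and $\partial_1^3X_v^\circ(0)$ has the law of $\tau(v)Z$. On the unit ball, $X_v^\circ$ depends continuously on $v\in U$ in the $C^5$ norm. By Fernique's theorem, $R^\circ=\sup_{v\in U}\|X_v^\circ\|_{C^5}$ has all moments. Given $X(0)=u+x/u$, $\nabla X(0)=0$ and $Hv=(z/u)v$, the field has the law of
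\begin{equation}\label{eq:model}
f=(u+x/u)\,\mu_v+(z/u)\,\nu_v+X_v^\circ .
\end{equation}

\begin{lemma}\label{lem:palm}
For measurable $\Theta=\Theta(X,v)$ with $|\Theta|\le1$, and for $u\ge1$,
\[
n_u\E^u\Theta=\frac{u^{2N-5}}{2(2\pi)^{N/2}}\int_U\phi_v(0,0)\,e^{-u^2/(2\sigma^2(v))}\int_0^\infty\!\!\int_0^\infty\E[\Gamma\,\Theta(f,v)]\,dx\,dz\,dv+O\big(e^{-u^2/(2\sigma_*^2)-cu^2}\big).
\]
The weight $\Gamma$ satisfies $0\le\Gamma\le Cze^{-c(x+z)}(1+x+z+R^\circ)^{2N-2}$. If $u\to\infty$ and $v=v_u\to v_\infty\in V$, with $x$, $z$ and the sample fixed, then
\[
\Gamma\longrightarrow z\,e^{-x/\sigma_*^2-z/(\kappa-1)}\,(\det m(v_\infty))^2.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:KR}, recalling that $(X(0),H)$ is independent of $\nabla X(0)$. If $X(0)>u$, the largest eigenvalue of $H$ is positive and its eigenvector lies outside $U$, then
\[
\sup_{e\notin U}\big\{X(0)+e^THe/\lambda_4(e)\big\}>u.
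\]
By Lemma \ref{lem:one}, the variances in this supremum are at most $1-1/(\kappa-\varepsilon_0)<\sigma_*^2$. The Borell--TIS and H\"older inequalities give the error term.

For the remaining part, write $H=\gamma vv^T+H_\perp$, where $\gamma$ is the largest eigenvalue and $H_\perp<\gamma I$ acts on $v^\perp$. Moving $v$ by $dv$ changes the entries $(H_{1j})_{j\ge2}$ by $(\gamma I-H_\perp)\,dv$, and $\pm v$ give the same matrix. So Lebesgue measure on symmetric matrices becomes $\frac12\det(\gamma I-H_\perp)\,d\gamma\,dH_\perp\,dv$. The density of $H$ is the density of $Hv$ at $\gamma v$ times the conditional density of $H_\perp$. Conditioning also on $X(0)$, we find that this part equals $\frac12(2\pi)^{-N/2}$ times
\begin{multline*}
\int_U\int_u^\infty\!\!\int_0^\infty\phi_v(y,\gamma)\,\E\big[\Theta\,\gamma\,|\det H_\perp|\det(\gamma I-H_\perp)\one\{H_\perp<\gamma I\}\\
\big|\ X(0)=y,\ \nabla X(0)=0,\ Hv=\gamma v\big]\,d\gamma\,dy\,dv .
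\end{multline*}

Substitute $y=u+x/u$ and $\gamma=z/u$, and put $\tilde m=u^{-1}\nabla_\perp^2f(0)$. By \eqref{eq:dens}, we obtain the stated formula with
\[
\Gamma=z\exp\Big(-\frac x{\sigma^2}-a_1z-\frac1{u^2}\Big(\frac{x^2}{2\sigma^2}+a_1xz+a_2z^2\Big)\Big)\,|\det\tilde m|\,\det\Big(\frac z{u^2}I-\tilde m\Big)\one\Big\{\tilde m<\frac z{u^2}I\Big\}.
\]
Since $\|\tilde m-m(v)\|\le C(x+z+R^\circ)/u$, the bound and the limit follow from Lemma \ref{lem:one}.
\end{proof}

The next lemma is deterministic.

\begin{lemma}\label{lem:det}
There is $\delta_1>0$ with the following property. Fix $0<\delta\le\delta_1$, $x,z>0$ and the sample. Let $u\to\infty$ and $v=v_u\to v_\infty\in V$. Put $A_\infty=\partial_{v_\infty}^3X^\circ_{v_\infty}(0)$, and define $p,q>0$ by
\begin{equation}\label{eq:pq}
p-q=\frac{A_\infty}{\tau(v_\infty)},\qquad pq=\frac{2z}{3(\kappa-1)}.
\end{equation}
Then for large $u$ the function $f$ in \eqref{eq:model} has the properties listed in Theorem \ref{thm:2}(ii). The limits in Theorem \ref{thm:2}(iii) hold for $f$ with these values of $p,q$.
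\end{lemma}

\begin{proof}
Passing to subsequences, we may assume that the bases attached to $v_u$ converge. Write $f=y\mu+\Xi$, with $y=u+x/u$ and $\mu=\mu_{v_u}$. The function $\Xi$ is bounded in $C^5$ on the unit ball, and
\[
\Xi(0)=0,\qquad\nabla\Xi(0)=0,\qquad\nabla^2\Xi(0)v=(z/u)v,\qquad\partial_1^3\Xi(0)\to A_\infty.
\]

\emph{The inner region.} Put $t_1=\xi/u$ and $t_\perp=\eta/u^2$. A monomial of degree $i$ in $t_1$ and degree $j$ in $t_\perp$ then has order $u^{-i-2j}$. Since $\mu$ is even and $\nabla^2\mu(0)v=0$, its only non-constant Taylor terms with $i+2j\le4$ are $-bt_1^4/24$ and $\frac12t_\perp^Tmt_\perp$. The only terms of $\Xi$ with $i+2j\le3$ are those in $t_1^2$ and $t_1^3$. Taylor's formula, applied to $f$ and to its derivatives of order at most two, gives
\begin{equation}\label{eq:quartic}
u^3\big(f(t)-f(0)\big)\longrightarrow\frac z2\xi^2+\frac{A_\infty}6\xi^3-\frac b{24}\xi^4+\frac12\eta^Tm\,\eta
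\end{equation}
in $C^2$ on compact sets of $(\xi,\eta)$. Here $b$, $m$ and, below, $\ell$ are evaluated at $v_\infty$.

By \eqref{eq:pq} and Lemma \ref{lem:one}, the $\xi$-derivative of the limit is $-\frac b6\xi(\xi-\ell p)(\xi+\ell q)$. So the limit has exactly three critical points, all non-degenerate. The origin has index $N-1$. The points $(\ell p,0)$ and $(-\ell q,0)$ are maxima, with values $b\ell^4p^3(p+2q)/72$ and $b\ell^4q^3(q+2p)/72$.

Fix a large $k_0$. By \eqref{eq:quartic}, for large $u$ the function $f$ has exactly three critical points in the convex set $\{\xi^4+|\eta|^2\le k_0\}$, and their types, rescaled positions and rescaled values converge to these. On this set $f=u+x/u+O(u^{-3})>u$, so the three points lie in $\mathcal C$.

\emph{The outer region.} Let
\[
\mathcal N(t)=t_1^4+|t_\perp|^2,\qquad\mathcal D=t_1\partial_1+2\,t_\perp\cdot\nabla_\perp .
\]
For $|t|\le1$ we have $|t|^4\le2\mathcal N$, and hence $|t_\perp||t|^3+|t|^5\le C|t|\,\mathcal N$. Therefore, uniformly in $v\in U$,
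\begin{align*}
\mu&=1+\tfrac12t_\perp^Tm(v)t_\perp-\tfrac1{24}b(v)t_1^4+O(|t|\,\mathcal N),\\
\mathcal D\mu&=2\,t_\perp^Tm(v)t_\perp-\tfrac16b(v)t_1^4+O(|t|\,\mathcal N).
\end{align*}
Choose $\delta_1$ so that $\mu\le1-c\mathcal N$ and $\mathcal D\mu\le-c\mathcal N$ for $|t|\le\delta_1$. With a constant $C'$ that depends on $z$ and the sample but not on $u$,
\[
|\mathcal D\Xi|\le C'\big(t_1^2/u+|t_\perp|^2+|t|^3\big).
\]
Enlarging $C'$, we obtain for $0<|t|\le\delta_1$
\[
\mathcal Df\le u\mathcal N\Big(-c+C'(u^4\mathcal N)^{-1/2}+C'(u^4\mathcal N)^{-1/4}\Big).
\]
This is negative whenever $u^4\mathcal N=\xi^4+|\eta|^2\ge k_0$, provided $k_0$ was chosen large enough. So $f$ has no further critical point in $\{|t|\le\delta_1\}$. Finally, on the sphere $|t|=\delta$ we have $f\le y(1-c\delta^4)+O(1)<u$ for large $u$. Hence $\mathcal C\subset\{|t|<\delta\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}

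\begin{proof}
By Lemma \ref{lem:one}, the continuous function $\sigma$ attains its maximum $\sigma_*$ exactly on $V$. Hence $\mathcal J_u=\exp(-u^2/(2\sigma_*^2)+o(u^2))$, and the error term in Lemma \ref{lem:palm} is negligible. Also, the probability measure $\pi_u$ on $U$ whose density is proportional to the integrand of $\mathcal J_u$ concentrates on $V$.

For a functional $\Theta_u$ with $|\Theta_u|\le1$, put
\[
\mathcal I_u(v)=(\det m(v))^{-2}\int_0^\infty\!\!\int_0^\infty\E[\Gamma\,\Theta_u(f,v)]\,dx\,dz .
\]
This is uniformly bounded, and the main term in Lemma \ref{lem:palm} is
\[
\tfrac12(2\pi)^{-N/2}u^{2N-5}\mathcal J_u\int_U\mathcal I_u\,d\pi_u.
\]
If $\mathcal I_u(v_u)$ has the same limit along all sequences $v_u$ converging to a point of $V$, then by compactness $\int\mathcal I_u\,d\pi_u$ has this limit too.

For $\Theta_u=1$, dominated convergence gives the limit $\sigma_*^2(\kappa-1)^2$. This proves (i). The same representation shows that $\dist(v,V)\to0$ in probability.

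Next let $\Theta_u$ be the indicator of the event in (ii), multiplied by a bounded continuous function of the rescaled quantities in (iii). By Lemmas \ref{lem:palm} and \ref{lem:det} and dominated convergence, $\mathcal I_u(v_u)$ tends to $\sigma_*^2(\kappa-1)^2$ times the expectation of this function at the limits given by \eqref{eq:pq}. In that expectation, $p-q$ is standard normal, and $\frac32pq=z/(\kappa-1)$ is independent of it with density $\zeta e^{-\zeta}$ on $\zeta>0$.

The map $(p,q)\mapsto(p-q,\frac32pq)$ is a bijection from $(0,\infty)^2$ onto $\R\times(0,\infty)$, with Jacobian $\frac32(p+q)$. So $(p,q)$ has density
\[
\frac1{\sqrt{2\pi}}e^{-(p-q)^2/2}\cdot\frac32pq\,e^{-3pq/2}\cdot\frac32(p+q),
\]
which is \eqref{eq:goe} and does not depend on $v_\infty$. This proves (ii) and (iii).
\end{proof}

\subsection{A Corollary of the Main Results}

Call the three critical points in Theorem \ref{thm:2}(ii) a \emph{triple}. Proportions below are ratios of intensities. A bounded excursion component that meets $\mathcal S_u$ is counted at its lexicographically first point of $\mathcal S_u$.

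\begin{corollary}\label{cor}
Let $X$ be admissible, and fix $\delta>0$ small enough. As $u\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] The intensity $\int_{|t|\le\delta}\rho_u(t)\,dt$ of ordered pairs of critical points above $u$ within distance $\delta$ is asymptotic to $6n_u$. A proportion tending to one of these pairs lie in a triple. Each of the types $(N,N)$, $(N,N-1)$ and $(N-1,N)$ has limiting proportion $1/3$.
\item[(ii)] The bounded components of $\{X>u\}$ with more than one critical point have intensity asymptotic to $n_u$. For a proportion tending to one of them, the critical points form exactly one triple. The relative position $|t_+|/(|t_+|+|t_-|)$ of the saddle has limiting density
\[
\frac{27}8\,\frac{\theta(1-\theta)}{(1-\theta+\theta^2)^{5/2}},\qquad0<\theta<1 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Apply Theorem \ref{thm:2} with radius $\delta/2$. The triples have intensity $(1-o(1))n_u$, and distinct triples lie in distinct components. Each supplies six ordered pairs within distance $\delta$, two of each listed type. So it suffices to bound the intensity of all pairs from above by $(6+o(1))n_u$. We integrate in polar coordinates $t=rv$.

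Let $v\notin U$. By Lemmas \ref{lem:one} and \ref{lem:two}(i), $\sigma_h^2\le\sigma_*^2-c$ when $\delta$ is small. By \eqref{eq:H}, $h^{-1}\det H_\pm$ has bounded moments. H\"older's inequality gives
\[
\rho_u(rv)\le Cr^{2-N}e^{-u^2/(2\sigma_*^2)-cu^2},
\]
so these directions contribute $o(n_u)$.

Let $v\in U$, and put $W(s)=\E|s^2-Z^2|$. By \eqref{eq:scale}, \eqref{eq:two} and Lemma \ref{lem:tilt}(iii),
\[
\rho_u(rv)\le r^{-N}\phi_G(0)\phi_{G'}(0)\,\frac{\sigma_he^{-u^2/(2\sigma_h^2)}}{\sqrt{2\pi}\,u}\;h^2u^{2N-2}\Big(\tau_h^2(\det m_h)^2W(s_h)+O(w^2/u)\Big).
\]
Substitute $h=\ell s/u$, so that $r^{-1}h^2\,dr=\ell^2u^{-2}s\,ds$. By Lemma \ref{lem:two}(iii), the difference $u^2(\sigma_h^{-2}-\sigma^{-2}(v))$ is at least $cs^2$, and tends to $\chi\ell^2s^2$ for fixed $s$. At $h=0$ we have $\phi_{G'}(0)=(2\pi)^{-N/2}$ and $\phi_G(0)\sigma/\sqrt{2\pi}=\sigma^2\phi_v(0,0)$. Dominated convergence, uniformly in $v\in U$, bounds $\int_0^\delta\rho_u(rv)r^{N-1}dr$ by
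\[
(1+o(1))\,\frac{u^{2N-5}}{(2\pi)^{N/2}}\,\phi_v(0,0)(\det m)^2e^{-u^2/(2\sigma^2)}\cdot\sigma^2\tau^2\ell^2\int_0^\infty sW(s)e^{-\chi\ell^2s^2/2}\,ds .
\]
On $V$ we have $\tau^2\ell^2=9(\kappa-1)^2$ and $\chi\ell^2=3$. Integrating first in $s^2$ gives
\[
\int_0^\infty sW(s)e^{-3s^2/2}\,ds=\frac12\,\E\Big[\frac23Z^2-\frac49+\frac89e^{-3Z^2/2}\Big]=\frac13 .
\]
Since $\pi_u$ concentrates on $V$, the integral over $U$ is at most
\[
(3+o(1))(2\pi)^{-N/2}\sigma_*^2(\kappa-1)^2u^{2N-5}\mathcal J_u .
\]
By Theorem \ref{thm:2}(i), this equals $(6+o(1))n_u$.

(ii) Suppose that all critical points of a bounded component are local maxima. Their basins under the ascending gradient flow partition the component into open sets, so by connectedness there is only one. Hence every bounded component with several critical points meets $\mathcal S_u$, and such components have intensity at most $n_u$. By Theorem \ref{thm:2}(ii), those whose critical points form one triple already have intensity $(1-o(1))n_u$. The density follows from \eqref{eq:goe} by putting $p=\theta L$, $q=(1-\theta)L$ and integrating over $L>0$.
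\end{proof}

The last density is, after a change of variable, the $3\times3$ GOE spacing-ratio law of Atas, Bogomolny, Giraud and Roux \cite{ABGR}. It vanishes at both endpoints and is largest at $\theta=1/2$. The closing heuristic of \cite{MQS} places the saddle of a three-point component very near one of its two maxima. The corollary shows that the saddle favors neither: its two distances are of the same order $1/u$, and the midpoint is its most likely position.

\appendix
\section{Proof of Lemma \ref{lem:two}}\label{app}

\begin{proof}
A stationary Gaussian field with $C^5$ paths is five times continuously differentiable in $L^2$, with derivatives of bounded norm. Taylor's formula gives $Sg=g+\frac{h^2}2\partial_1^2g+\cdots$ and $\Delta g=\partial_1g+\frac{h^2}6\partial_1^3g+\cdots$. The limits listed in Section \ref{sec:seg} involve at most four derivatives, so each of the eight variables differs from its limit by $O(h)$ in $L^2$.

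The limit $(Hv,\nabla X(0))$ of $(G,G')$ is non-degenerate, uniformly in $v$. Conditional covariances are smooth functions of the joint covariance as long as the conditioning vector is non-degenerate. This proves (i).

The two columns of variables remain independent given $G=G'=0$, because $G$ belongs to the first and $G'$ to the second. For $v\in U$, the variance $\sigma_h^2$ is bounded below, so we may regress $B$ and $M$ on $Y$. At $h=0$ the regression coefficients are $\frac13\partial_1^3\nabla\mu_v(0)$ and $m(v)$, and $\Var_0A_1=\tau^2(v)$. Now (ii) follows from (i).

For (iii), we have in $L^2$
\[
Y=X(0)+\tfrac{h^2}2X_{11}(0)+O(h^3),\qquad G=Hv+\tfrac{h^2}6\partial_1^3\nabla X(0)+O(h^3).
\]
Since $\sigma_h^2=\Var(Y\mid G)$, this gives an expansion $\sigma_h^2=\sigma^2(v)+d(v)h^2+O(h^3)$ with $d$ continuous. Moreover, $\sigma_h^2=\min_{\zeta\in\R^N}\Var(Y+\langle\zeta,G\rangle)$, so $d(v)$ can be computed with $\zeta$ frozen at the minimizer for $h=0$. For $v\in V$ this minimizer is $v/\kappa$. With $T$ as in the proof of Lemma \ref{lem:one},
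\[
d(v)=2\Cov\Big(T,\ \frac{X_{11}(0)}2+\frac{X_{1111}(0)}{6\kappa}\Big)=-\frac{\tau^2}{3\kappa^2}.
\]
Hence $\chi=-d/\sigma^4$ is continuous, and on $V$ it equals $\tau^2/(3(\kappa-1)^2)=3/\ell^2$. It is therefore positive on $U$ when $\varepsilon_0$ is small.
\end{proof}

\end{document}
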